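\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Rz}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\epsi}{\varepsilon}
\newcommand{\ove}{\overline}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[Robustness of the optimal topology]{Robustness of the optimal topology in filtered/phase-field compliance minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the topology of thresholded global minimizers of the combined filtered/phase-field compliance problem under boundary loads. In the plane, fix a compact subset of the design domain. If the Ersatz material is soft enough, and the interface thickness and filter radius are small depending on it, each thresholded minimizer is ambient isotopic on that subset to an optimal solid-void shape with $C^1$ boundary. For a generic material cost, this shape is the same for all such parameters and thresholds. In dimensions two and three, at any fixed contrast, we prove isotopy with a sharp-interface optimum for thin interfaces, away from the boundary and from a closed set of zero surface measure. This set is empty if the filter radius stays positive and the unfiltered share of the density is small.
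\end{abstract}

\maketitle

\section{Introduction}

Topology optimization distributes a given amount of material in a design domain without prescribing the number of holes, bars, or handles. In density methods, these features are read off by thresholding a gray-scale field that depends on several numerical parameters. We ask whether the resulting topology is a property of the mechanical problem or of those parameters.

Let $\Omega\subset\Rz^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz domain. It is clamped on a nonempty, relatively open set $\Gamma_{\rm D}\subset\partial\Omega$ and loaded by $g\in L^2(\Gamma_{\rm N};\Rz^d)$ on the remaining boundary $\Gamma_{\rm N}$. A design $\phi:\Omega\to[0,1]$ has stiffness $a(\rho)\bC$, where $\bC$ is a constant, isotropic, positive definite tensor and
$$a(\rho)=\delta+(1-\delta)\rho^q,\qquad \rho=\alpha\phi+(1-\alpha)K_r\phi .$$
Here $q\ge1$ is fixed, $\alpha\in[0,1]$, and $\delta\in(0,1]$ is the relative stiffness of the {\it Ersatz} material. The filter $K_r$ extends $\phi$ by zero and convolves it with $r^{-d}k(\cdot/r)$. The kernel $k\geq0$ is Lipschitz, is supported in the closed unit ball, and has unit integral. We set $K_0\phi=\phi$.

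Write $e(u)$ for the symmetric gradient, $|e|^2=\bC e:e$ for strains, and $|\sigma|^2=\bC^{-1}\sigma:\sigma$ for stresses. The compliance is
\begin{equation}\label{eq:J}
J(\phi)=\max_{u\in U}\Big(2\int_{\Gamma_{\rm N}}g\cdot u-\int_\Omega a(\rho)|e(u)|^2\Big)=\min_{\sigma\in S}\int_\Omega\frac{|\sigma|^2}{a(\rho)},
\end{equation}
where $U=\{u\in H^1(\Omega;\Rz^d):u=0\text{ on }\Gamma_{\rm D}\}$ and $S$ consists of the symmetric $L^2$ fields with $\int_\Omega\sigma:e(v)=\int_{\Gamma_{\rm N}}g\cdot v$ for all $v\in U$. For $\gamma>0$ let
$$P_\gamma(\phi)=3\sqrt2\int_\Omega\Big(\frac\gamma2|\nabla\phi|^2+\frac1\gamma\phi^2(1-\phi)^2\Big).$$
Its $\Gamma$-limit $P_0$ is the perimeter $P(E;\Omega)$ if $\phi=\chi_E$, and is infinite otherwise. Given $0<v_0<|\Omega|$ and $\ell\in C^1(\ove\Omega)$, we consider
\begin{equation}\label{eq:0}
\boxed{\min\Big\{G(\phi):=J(\phi)+P_\gamma(\phi)+\int_\Omega\ell\phi\ :\ 0\le\phi\le1,\ \int_\Omega\phi=v_0\Big\}}
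\end{equation}
For $\ell=0$, this is the combined filtered/phase-field (F/PF) method of Auricchio, Marino, Mazari, and Stefanelli \cite{AMMS}, without body force. The weight of $P_\gamma$ is kept fixed and has been absorbed into $g$. The material cost $\ell$ only serves to break ties between minimizers.

The underlying mechanical problem is the {\it void problem} $\delta=\gamma=r=0$. There, $J(\chi_E)$ is the minimum of $\int_\Omega|\sigma|^2$ over those $\sigma\in S$ that vanish a.e.\ outside $E$, and is infinite if there are none.

The main numerical observation of \cite{AMMS} is that the F/PF topology hardly changes with $r$, $\gamma$, and the threshold. Convergence results for density methods \cite{AMMS,Blank,Bourdin,BC,Papa} do not explain this. Convergence of designs in Lebesgue or energy norms is compatible with any number of small holes, islands, or handles.

We use a stronger notion. For $Q\subset\Omega$ compact, write $A\sim_{Q,\epsi}E$ if there is a homeomorphism $\Psi$ of $\Omega$, isotopic to the identity, such that
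$$\sup|\Psi-{\rm id}|\le\epsi\quad\text{and}\quad\Psi(A)\cap Q=E\cap Q .$$
We say that $A_n$ {\it converges topologically} to $E$ in an open set $O$ if, for every compact $Q\subset O$ and every $\epsi>0$, we have $A_n\sim_{Q,\epsi}E$ for large $n$. Lebesgue representatives of functions and sets are used throughout.

Without elasticity, level sets of phase-field minimizers are well understood \cite{CC,CC2,Savin}. The difficulty here is that the elastic energy may concentrate with the same scaling as the perimeter. For sharp interfaces, partial regularity is known for scalar states \cite{AB,FJ,Lin} and in elasticity \cite{Arroyo}, and full regularity is known for scalar states at low contrast \cite{EF}. Planar scalar problems with two phases are studied in \cite{Larsen}. Planar problems with voids are treated in \cite{CL}, for scalar states or full-gradient energies. To our knowledge, topological convergence has not been established for phase-field compliance minimization.

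After some preparation in Section \ref{sec:ex}, we fix $\delta$ and let $\gamma\to0$, with no relation between $r$ and $\gamma$. We prove that thresholded minimizers converge topologically, up to subsequences, outside a closed $\cH^{d-1}$-null set $\Sigma$ (Theorem \ref{thm:top}). If the limiting filter radius is positive and $\alpha\le c\,\delta^{1/q}/q$, then $\Sigma$ is empty for every load (Corollary \ref{cor:filter}). This is a specific gain from combining the two methods, and it holds in three dimensions as well.

We then turn to $d=2$ and high contrast. An estimate uniform in $\delta$ shows that sharp-interface optima have no singularities in a given compact set once $\delta$ is small, and that they converge in $C^1$ to solutions of the void problem (Theorem \ref{thm:soft}). Our main result follows (Theorem \ref{thm:main}): in the plane, for small $\delta$ and then small $\gamma$ and $r$, the thresholded design has the topology of an optimal solid-void shape on that compact set, for every $\alpha$ and every threshold in a given compact subinterval of $(0,1)$.

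Several tools are borrowed. We use volume penalization as in \cite{EF}, energy decay by compactness as in \cite{FJ,Lin}, and one-sided minimality and planar convexity as in \cite{CL,Larsen}. Airy functions play a related role in \cite{BIL}, and building homeomorphisms scale by scale goes back to \cite{Reif}.

All results concern global minimizers of the continuous problem, and thresholds are applied to $\phi$. We make no claim in a neighborhood of $\partial\Omega$, nor on the regime where $\delta\to0$ arbitrarily fast compared with $\gamma$. The smallness constants are not explicit.

\section{Existence and volume penalization}\label{sec:ex}

In this section we remove the volume constraint. For $\Lambda\ge\|\ell\|_\infty$, call $\phi$ {\it $\Lambda$-optimal} if it minimizes
$$G^\Lambda(\phi)=G(\phi)+\Lambda\Big|\int_\Omega\phi-v_0\Big|$$
among all $\phi:\Omega\to[0,1]$. The two volume terms in $G^\Lambda$ are together $2\Lambda$-Lipschitz in $L^1$. If all $\Lambda$-optimal designs have volume $v_0$, then every solution of \eqref{eq:0} is $\Lambda$-optimal.

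\begin{proposition}[Existence and penalization]\label{prop:ex}
For $\delta>0$, and for the void problem, both \eqref{eq:0} and $G^\Lambda$ have minimizers of finite cost. For fixed parameters, the solution of \eqref{eq:0} is unique for all $\ell$ in a residual subset of $C^1(\ove\Omega)$. For each $\delta>0$ there is $\Lambda$, independent of $\alpha$ and $r$, such that every solution with $\gamma\le1/\Lambda$ is $\Lambda$-optimal.
\end{proposition}

\begin{proof}
Existence follows by the direct method. In the void problem, weak limits of stresses vanish outside the limit set, and removing finitely many disjoint closed balls from $\Omega$ gives an admissible set of finite cost.

The minimal value is a continuous concave function of $\ell$, and each minimizer is a supergradient. By Mazur's theorem \cite{Phelps}, such a function on a separable Banach space is Gateaux differentiable on a residual set. Uniqueness holds on that set.

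Suppose the last assertion fails. Then there are $n$-optimal $\phi_n$ with $\gamma_n\le1/n$ and $\int\phi_n\neq v_0$. Their costs are bounded, so a subsequence converges in $L^1$ to some $\chi_E$ with $|E|=v_0$. Choose $X\in C_c^\infty(\Omega;\Rz^d)$ with $\int_E\Div X\ne0$, and let $\Psi={\rm id}+\tau X$ for small $|\tau|$. Since $k$ is Lipschitz and
$$|\Psi(x)-\Psi(y)-(x-y)|\le C|\tau||x-y|,$$
a change of variables gives
$$|K_r(\phi_n\circ\Psi)-(K_r\phi_n)\circ\Psi|\le C|\tau|$$
uniformly in $r$. Substituting $u\circ\Psi$ in \eqref{eq:J} and using Korn's inequality, we see that $J$ changes by $O(\tau)$. So do the other terms of $G$. For the right sign of $\tau$, the penalty decreases by at least $cn|\tau|$. This contradicts optimality for large $n$.
\end{proof}

We call a set $E$ {\it almost minimal} in an open set $O$, with constants $M$ and $s_0$, if
$$P(E;B_s(x))\le P(F;B_s(x))+Ms^{d-1/2}$$
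whenever $x\in O$, $s\le s_0$, and $E\triangle F\Subset B_s(x)$. Tamanini's theorem \cite{Tam} states that, for $d\le7$, $\partial E$ is then a $C^1$ hypersurface in $O$. Moreover, if $E_n\to E$ in $L^1$ and all $E_n$ are almost minimal with the same constants, then $E$ is almost minimal and $E_n\to E$ {\it in $C^1$} in $O$. This means that, near each point, the sets are eventually all empty, all full, or subgraphs of functions converging in $C^1$.

Convergence in $C^1$ implies topological convergence. Indeed, take a smooth vector field transversal to $\partial E$ near $Q$. Its short integral curves through $\partial E$ meet $\partial E_n$ exactly once, and one slides points along these curves, with a cut-off away from $Q$.

\section{Topological convergence and parameter asymptotics}

In this section $\delta>0$ is fixed. Constants may depend on $\delta$, but not on $\alpha$, $\gamma$, or $r$. For a design with optimal stress $\sigma$, set
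$$D(x,s)=s^{1-d}\int_{B_s(x)\cap\Omega}|\sigma|^2,\qquad \Sigma=\Big\{x\in\Omega:\ \limsup_{s\to0}D(x,s)>0\Big\}.$$

\begin{theorem}[Topological convergence]\label{thm:top}
Let $d\in\{2,3\}$ and $\delta\in(0,1]$. Let $\phi_n$ solve \eqref{eq:0} with $(\alpha_n,\gamma_n,r_n)\to(\alpha,0,r)$, where $\gamma_n>0$ and $r\geq 0$, and let $t_n\to t\in(0,1)$. Up to a subsequence, $\phi_n\to\chi_E$ in $L^1$, where $E$ solves \eqref{eq:0} with parameters $(\alpha,0,r)$.

The set $\Sigma$ associated with $E$ is closed in $\Omega$ and $\cH^{d-1}$-null. In $\Omega\setminus\Sigma$, the boundary of $E$ is $C^1$ and $\{\phi_n>t_n\}$ converges topologically to $E$.
\end{theorem}

The proof needs two lemmas. Fix $\Lambda$ from Proposition \ref{prop:ex} and let $\phi$ be $\Lambda$-optimal. Using its stress in \eqref{eq:J} for a competitor $\phi'$, we obtain
\begin{equation}\label{eq:h}
P_\gamma(\phi)\le P_\gamma(\phi')+C\int_\Omega h\,|\phi'-\phi|,\qquad h:=1+|\sigma|^2+K_r^*|\sigma|^2 .
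\end{equation}
Put $\ove D(x,s)=\sup_{s'\ge s}(s/s')^{1/2}D(x,s')$. Since
$$\int_{B_s(x)}K_r^*|\sigma|^2\le C\min\{1,(s/r)^d\}\int_{B_{s+r}(x)\cap\Omega}|\sigma|^2,$$
we have
\begin{equation}\label{eq:h2}
\int_{B_s(x)}h\le Cs^{d-1}\big(\ove D(x,s)+s\big).
\end{equation}

\begin{lemma}[Blow-up]\label{lem:blow}
Let $\phi_j$ be $\Lambda$-optimal for arbitrary $(\alpha_j,\gamma_j,r_j)$, and assume
$$\ove D_j(x_j,s_j)+s_j/\dist(x_j,\partial\Omega)\to0 .$$
Along a subsequence, $\gamma_j/s_j\to\hat\gamma\in[0,\infty]$ and $\phi_j(x_j+s_jy)\to\Theta(y\cdot\nu)$ in $L^1_{\rm loc}(\Rz^d)$ for some unit vector $\nu$. If $\hat\gamma=0$, then $\Theta$ is $0$, $1$, or a single step between these values. If $0<\hat\gamma<\infty$, then $\Theta$ is $0$, $1$, or a smooth profile with $\Theta'>0$. If $\hat\gamma=\infty$, then $\Theta$ is constant.
\end{lemma}

\begin{proof}
Let $\hat\gamma_j=\gamma_j/s_j$ and denote the rescaled functions by $\hat\phi_j$. Note that $\ove D(x,Rs)\le R^{1/2}\ove D(x,s)$ for $R\ge1$. By \eqref{eq:h}--\eqref{eq:h2}, $\hat\phi_j$ minimizes $P_{\hat\gamma_j}$ on each ball, under compactly supported perturbations, up to an error tending to zero.

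Compare $\hat\phi_j$ with $\max\{\hat\phi_j,b\}$, where $b$ is a radial transition of width $\min\{1,\hat\gamma_j\}$ from $1$ on $B_R$ to $0$. This bounds the energy of $\hat\phi_j$ on $B_R$ by $C_R\max\{1,\hat\gamma_j\}$, which gives compactness. By the usual cut-off argument of $\Gamma$-convergence, the limit is an entire local minimizer of the limiting functional.

{\it Case $\hat\gamma=0$:} The functional is the perimeter \cite{Modica}. Its nontrivial entire minimizers are half-spaces for $d\le7$, see \cite{Maggi}.

{\it Case $0<\hat\gamma<\infty$:} Entire local minimizers of $P_{\hat\gamma}$ with values in $[0,1]$ are one-dimensional for $d\le7$ \cite{Savin}. They are therefore the wells or the heteroclinic profile.

{\it Case $\hat\gamma=\infty$:} After division by $\hat\gamma_j$, the limiting functional is the Dirichlet integral. Bounded entire harmonic functions are constant.
\end{proof}

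\begin{lemma}[Decay]\label{lem:decay}
There are $\epsi,C>0$ with the following property. If $\phi$ is $\Lambda$-optimal and $\ove D(x,s_0)+s_0/\dist(x,\partial\Omega)\le\epsi$, then $\ove D(x,s)\le C(s/s_0)^{1/2}$ for all $s>0$.
\end{lemma}

\begin{proof}
We first recall an estimate for laminates \cite{CKV}. Let $\sigma=A(y\cdot\nu)\bC e(u)$ be divergence free in $B_1$, with $A$ measurable and $\delta\le A\le1$. Then
\begin{equation}\label{eq:lam}
\int_{B_\tau}|\sigma|^2\le C_0\tau^d\int_{B_1}|\sigma|^2\quad\text{for }\tau\le1/2 .
\end{equation}
Indeed, tangential derivatives of $u$ of all orders solve the same system and are therefore controlled in $H^1_{\rm loc}$. It follows that the tangential gradient of $u$ and the traction $\sigma\nu$, together with their first normal derivatives, have all tangential derivatives in $L^2_{\rm loc}$. They are thus locally bounded, and they determine $\partial_\nu u$ algebraically.

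Fix $\tau\leq 1/2$ with $C_0\tau<\tau^{1/2}$. We claim that for some $\epsi'>0$
\begin{equation}\label{eq:step}
\ove D(x,s)+s/\dist(x,\partial\Omega)\le\epsi'\quad\Rightarrow\quad D(x,\tau s)\le\tau^{1/2}D(x,s).
\end{equation}
Otherwise, apply Lemma \ref{lem:blow} to a sequence of counterexamples. If $r_j/s_j$ has a finite limit, the rescaled filtered densities converge to $\Theta(y\cdot\nu)$ or to a convolution of it. If $r_j/s_j\to\infty$, their gradients tend to zero. In both cases, along a subsequence, the coefficients converge a.e.\ to a function of $y\cdot\nu$.

Normalize the rescaled stresses in $L^2(B_1)$. By the Korn and Caccioppoli inequalities, they converge strongly in $L^2_{\rm loc}(B_1)$ to a solution of the laminate system. This contradicts \eqref{eq:lam} and proves \eqref{eq:step}.

Take $\epsi=\tau^{d-1/2}\epsi'/2$. If \eqref{eq:step} has been applied at the scales $s_0,\dots,\tau^{i-1}s_0$, then
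$$D(x,s)\le\tau^{1/2-d}\epsi\,(s/s_0)^{1/2}\quad\text{for all }s\ge\tau^is_0 .$$
Hence \eqref{eq:step} applies at $\tau^is_0$ too, and the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
{\it The limit.} The $\phi_n$ are eventually $\Lambda$-optimal. The functionals $P_{\gamma_n}$ are equicoercive and $\Gamma$-converge in $L^1$ \cite{Modica}, and the other terms of $G^\Lambda$ converge continuously. Hence a subsequence tends to a $\Lambda$-optimal $\chi_E$ of volume $v_0$, which solves \eqref{eq:0}. The coefficients converge in measure, so $\sigma_n\to\sigma$ in $L^2$. Since $|\sigma|^2\in L^1$, we have $\cH^{d-1}(\Sigma)=0$.

If $x\notin\Sigma$, then $\ove D(x,s)\to0$ as $s\to0$. Lemma \ref{lem:decay} therefore applies with a common $s_0$ at all points near $x$, both to $E$ and to $\phi_n$ for large $n$. In particular, $\Sigma$ is closed. For each open $O\Subset\Omega\setminus\Sigma$ and large $n$,
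\begin{equation}\label{eq:morrey}
\ove D_n(x,s)\le Cs^{1/2},\qquad\int_{B_s(x)}h_n\le Cs^{d-1/2}\qquad(x\in O,\ s\text{ small}).
\end{equation}
The same bounds hold for $E$. By \eqref{eq:h}, $E$ is almost minimal in $O$, so its boundary is $C^1$ there.

Fix a compact set $Q$ and open sets $Q\subset O'\Subset O\Subset\Omega\setminus\Sigma$.

{\it Regularity at scale $\gamma_n$.} Test \eqref{eq:h} with the truncation of $\phi_n+\tau\zeta$ to $[0,1]$, where $\zeta\in C^\infty_c(\Omega)$. Truncation does not increase the Dirichlet integral, so letting $\tau\to0^\pm$ gives
$$\gamma_n|\Delta\phi_n|\le C(\gamma_n^{-1}+h_n).$$
By \eqref{eq:morrey}, the functions $\hat\phi_n=\phi_n(x+\gamma_n\,\cdot)$ satisfy $\int_{B_s(y)}|\Delta\hat\phi_n|\le Cs^{d-1/2}$ for $s\le1$ and $x+\gamma_ny\in O$. Morrey's estimate for the Newtonian potential yields
\begin{equation}\label{eq:c1}
\gamma_n|\nabla\phi_n|+\gamma_n^{3/2}[\nabla\phi_n]_{C^{0,1/2}}\le C\quad\text{near }\ove{O'} .
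\end{equation}

{\it No critical points at any scale.} Let $\kappa$ be a smooth radial mollifier that is positive exactly on $B_1$. Set $F_{n,s}=\kappa_s*\phi_n$ and $F_{n,0}=\phi_n$, and choose $t_0>0$ with $2t_0<t<1-2t_0$. We claim that there is $c>0$ such that, for $n\ge1/c$, $s\in[0,c]$, and $x\in O'$,
\begin{equation}\label{eq:nd}
t_0\le F_{n,s}(x)\le1-t_0\quad\Rightarrow\quad|\nabla F_{n,s}(x)|\ge\frac c{\max\{s,\gamma_n\}} .
\end{equation}
Otherwise, blow up a sequence of counterexamples at scale $\max\{s,\gamma_n\}$. Lemma \ref{lem:blow} applies by \eqref{eq:morrey}.

If $\gamma_n/s\to0$, the rescaled $F_{n,s}$ converge smoothly to $\kappa*\chi_H$, where $H$ is a half-space, empty, or all of $\Rz^d$. The gradient of this function is nonzero wherever its value lies in $(0,1)$.

In the remaining case, \eqref{eq:c1} upgrades the convergence to $C^1_{\rm loc}$. The limits $0$ and $1$ are then excluded. The heteroclinic profile and its mollifications have no critical points. This proves \eqref{eq:nd}.

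{\it The isotopy.} Take cut-off functions $\zeta\in C_c^\infty(O')$ and $\xi\in C_c^\infty(t_0,1-t_0)$, equal to $1$ near $Q$ and on $[2t_0,1-2t_0]$, respectively. Define
$$X_s=-\zeta\,\xi(F_{n,s})\,\partial_sF_{n,s}\,\frac{\nabla F_{n,s}}{|\nabla F_{n,s}|^2}.$$
We have $|\partial_sF_{n,s}|\le C/\max\{s,\gamma_n\}$, so \eqref{eq:nd} gives $|X_s|\le C$ uniformly in $n$. By \eqref{eq:c1}, the Lipschitz constant of $X_s$ is at most $C_ns^{-1/2}$, which is integrable at $s=0$. Thus $X_s$ generates an isotopy $\Psi_s$ with $\Psi_0={\rm id}$ and $|\Psi_s-{\rm id}|\le Cs$.

Along a trajectory in $\{\zeta=1\}$, the derivative of $F_{n,s}\circ\Psi_s$ vanishes whenever its value lies in $[2t_0,1-2t_0]$. The level $t_n$ is therefore preserved and cannot be crossed. Hence, for all small $s$ and large $n$,
\begin{equation}\label{eq:iso}
\{\phi_n>t_n\}\sim_{Q,Cs}\{F_{n,s}>t_n\}.
\end{equation}

For fixed $s$, we have $F_{n,s}\to\kappa_s*\chi_E$ smoothly. Since $\partial E$ is $C^1$, the sets $\{\kappa_s*\chi_E>t\}$ converge to $E$ in $C^1$ in $\Omega\setminus\Sigma$ as $s\to0$, and $t$ is locally a regular value. If $s_n\to0$ slowly enough, then $\{F_{n,s_n}>t_n\}\to E$ in $C^1$ in $\Omega\setminus\Sigma$. As $Q$ is arbitrary, composition with \eqref{eq:iso} completes the proof.
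\end{proof}

A filter of positive radius lowers the local contrast, and this can remove $\Sigma$ altogether.

\begin{corollary}[Effect of the filter]\label{cor:filter}
There is $c>0$, depending only on $d$ and $\bC$, such that $\Sigma=\emptyset$ in Theorem \ref{thm:top} whenever $r>0$ and $\alpha\le c\,\delta^{1/q}/q$. If in addition the limiting problem has a unique solution $E$, the whole sequence $\{\phi_n>t_n\}$ converges topologically to $E$ in $\Omega$.
\end{corollary}

\begin{proof}
Since $a'\le q\,a^{1-1/q}$, the oscillation $\omega$ of $\log a(\rho)$ on $B_s(x)$ is at most $q\delta^{-1/q}(\alpha+Cs/r)$. For $\omega\le1$, comparison with the constant-coefficient solution having the same boundary values gives
$$\int_{B_{\tau s}(x)}|e(u)|^2\le C(d,\bC)\,(\tau^d+\omega^2)\int_{B_s(x)}|e(u)|^2 .$$
Choose first $\tau$ and then $c$ so that the factor is at most $\tau^{d-1/2}$ for small $s$. Iteration gives $D(x,s)\to0$. Uniqueness identifies all subsequential limits.
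\end{proof}

\section{Soft Ersatz material}

We now let $d=2$ and $\gamma=r=0$, so that $a=1$ in $E$ and $a=\delta$ outside. Unless stated otherwise, constants in this section are independent of $\delta$.

\begin{theorem}[Vanishing Ersatz stiffness]\label{thm:soft}
Let $d=2$, and let $E_n$ solve \eqref{eq:0} with $\gamma=r=0$ and $0<\delta_n\to0$. Up to a subsequence, $E_n\to E$ in $C^1$ in $\Omega$, where $E$ solves the void problem and has $C^1$ boundary in $\Omega$. Each compact $Q\subset\Omega$ is disjoint from the set $\Sigma$ associated with $E_n$ for large $n$.
\end{theorem}

Inequality \eqref{eq:h} degenerates as $\delta\to0$, since removing solid may become very expensive. We shall therefore modify the shape and the stress together. For $B_s=B_s(x)\Subset\Omega$, define
\begin{gather*}
\cE(x,s)=\frac1s\int_{B_s}\frac{|\sigma|^2}a,\\
\fl(x,s)=\inf_H\Big(\frac{|(E\triangle H)\cap B_s|}{s^2}+\frac{|P(E;B_s)-P(H;B_s)|}s\Big).
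\end{gather*}
The infimum runs over all half-planes, including those whose boundary misses $B_s$. For $\delta=0$, read $|\sigma|^2/a$ as $|\sigma|^2$.

\begin{lemma}[Energy convergence]\label{lem:conv}
Let $\delta_n\to0$ and let $E_n$ be $\Lambda_n$-optimal, where $\Lambda_n=\Lambda$ or $\Lambda_n\to\infty$. Along a subsequence,
$$E_n\to E\ \text{in }L^1,\quad P(E_n;\Omega)\to P(E;\Omega),\quad |\sigma_n|^2/a_n\to|\sigma|^2\ \text{in }L^1 .$$
In the first case $E$ is $\Lambda$-optimal for $\delta=0$. In the second it solves the void problem. In both, $\sigma$ is its optimal stress.
\end{lemma}

\begin{proof}
A competitor for the limiting problem is also one for $\delta_n>0$, at no greater cost. Hence, along a subsequence, $E_n\to E$ in $L^1$ and $\sigma_n\rightharpoonup\sigma$ in $L^2$. From $\int_{\Omega\setminus E_n}|\sigma_n|^2\le C\delta_n$ we get $\sigma=0$ outside $E$. By lower semicontinuity, $(E,\sigma)$ is optimal and each term of the cost converges. Since $a_n\le1$, this forces $\sigma_n\to\sigma$ strongly and $\int(1/a_n-1)|\sigma_n|^2\to0$.
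\end{proof}

The next lemma uses the following published facts.
\begin{itemize}
\item A set of finite perimeter splits into countably many indecomposable components, whose perimeter measures add up \cite{ACMM}.
\item A Sobolev function whose gradient vanishes a.e.\ on an indecomposable set is constant on that set \cite{ACMM,DM}.
\item A bounded indecomposable planar set has perimeter at least that of its convex hull, with equality only if it is convex \cite{ACMM,FF}.
\item An $H^2$ biharmonic function on a convex domain, with zero Dirichlet data near a boundary point, has bounded Hessian near that point. This is the local form of the estimate in \cite{MM}.
\end{itemize}

\begin{lemma}[Flatness for true voids]\label{lem:void}
Let $E$ be $\Lambda$-optimal for $\delta=0$. For every $x\in\Omega$ there are $s_j\to0$ with $\cE(x,s_j)+\fl(x,s_j)\to0$ and $P(E;\partial B_{s_j}(x))=0$.
\end{lemma}

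\begin{proof}
Let $x=0$. On a small disc $B=B_{s_0}$, write $\sigma={\rm cof}\,\nabla^2\psi$ with an Airy function $\psi\in H^2(B)$. By minimality and isotropy, $\psi$ is biharmonic in each open set essentially contained in $E$. If $E$ fills a neighborhood of $0$, the assertion follows. We may thus assume that $0$ lies in the support of $V=B\setminus E$.

{\it Step 1: the void is thick.} Adding material keeps $\sigma$ admissible. Let $V_i$ be a component of $V$, and let $y\in B_{s_0/2}$ lie in its support. Put $\mu(s)=|V_i\cap B_s(y)|$. Filling $V_i\cap B_s(y)$ and applying the isoperimetric inequality gives
$$\sqrt{\pi\mu}\le\mu'+\Lambda\mu\quad\text{for a.e. }s<s_0/2 .$$
For small $s_0$, it follows that
\begin{equation}\label{eq:dens}
|V_i\cap B_s(y)|\ge cs^2\quad\text{for }s<s_0/2 .
\end{equation}
Only finitely many components meet $B_{s_0/2}$, and those accumulating at $0$ have positive lower density there.

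On each of the latter, $\psi$ is affine. By Poincar\'e's inequality and \eqref{eq:dens}, the gradients of two such affine functions differ by at most $C\|\nabla^2\psi\|_{L^2(B_s)}$ for all small $s$, so they coincide. Their values at $0$ coincide by continuity. After subtracting one affine function, we have $\psi=0$ a.e.\ on $V$ near $0$. Consequently, for small $s$,
\begin{equation}\label{eq:cacc}
c\int_{B_{s/2}}|\nabla^2\psi|^2\le\int_{B_s}\Big(\frac{\psi^2}{s^4}+\frac{|\nabla\psi|^2}{s^2}\Big)\le C\int_{B_s}|\nabla^2\psi|^2 .
\end{equation}
The second inequality is Poincar\'e's. The first is Caccioppoli's, which is available because $\zeta^4\psi$ is an admissible variation for every cut-off function $\zeta$.

Multiply $\psi$ by a smooth function that vanishes on $B_{s/2}$ and equals $1$ outside $B_s$. The new stress vanishes on $V\cup B_{s/2}$, so the design in $B_{s/2}$ can be changed freely. By \eqref{eq:cacc},
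\begin{equation}\label{eq:free}
P(E;B_s)\le P(F;B_s)+Cs\big(\cE(0,s)+\Lambda s\big)\quad\text{if }E\triangle F\subset B_{s/2}.
\end{equation}

{\it Step 2: $\liminf_{s\to0}\cE(0,s)=0$.} Suppose not, and choose $s_j\le1/j$ with $\cE(0,s_j)\le2\inf_{s\le1/j}\cE(0,s)$. Let $E_j=E/s_j$, and let $\psi_j$ be the multiple of $\psi(s_j\,\cdot)$ with $\int_{B_1}|\nabla^2\psi_j|^2=1$. Then
\begin{equation}\label{eq:low}
\int_{B_\tau}|\nabla^2\psi_j|^2\ge c\tau\quad\text{for all }\tau\in(0,1).
\end{equation}

For $Z\Subset\Omega$, comparison with $E\cup Z$ and submodularity of the perimeter give
$$P(E\cap Z)\le P(Z)+2\Lambda|Z| .$$
Hence, along a subsequence, $E_j\to E_\infty$ in $L^1_{\rm loc}$, and $P(E_\infty\cap Z)\le P(Z)$ for all bounded $Z$. By \eqref{eq:cacc}, we may also assume that $\psi_j\to\psi_\infty$ weakly in $H^2(B_1)$ and strongly in $H^1(B_1)$. The limit vanishes a.e.\ outside $E_\infty$.

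Let $A$ be a component of $E_\infty\cap B_1$ and let $Z$ be its convex hull. Then
$$P(A)\le P(E_\infty\cap Z)\le P(Z),$$
so $A$ is convex. By \eqref{eq:dens}, each compact subset of its interior lies essentially in $E_j$ for large $j$. Thus $\psi_\infty$ is biharmonic in $A$. At $\cH^1$-a.e.\ point of $\partial A\cap B_1$, the complement of $E_\infty$ has density $1/2$. The traces of $\psi_\infty$ and $\nabla\psi_\infty$ therefore vanish there.

If $A\Subset B_1$, it follows that $\psi_\infty=0$ in $A$. Any other component meeting $B_{1/2}$ has perimeter at least $1$, so there are only finitely many. By \cite{MM}, $\nabla^2\psi_\infty$ is bounded near $0$. Moreover, $\psi_\infty(0)=0$ and $\nabla\psi_\infty(0)=0$, because \eqref{eq:dens} passes to the limit. The first inequality in \eqref{eq:cacc} now gives
$$\limsup_j\int_{B_\tau}|\nabla^2\psi_j|^2\le C\tau^2$$
for small $\tau$. This contradicts \eqref{eq:low}.

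{\it Step 3: conclusion.} Take $s_j\to0$ with $\cE(0,s_j)\to0$. By \eqref{eq:free}, a subsequence of $E/s_j$ converges in $B_{1/2}$ to a perimeter minimizer, and the perimeter measures converge as well. In a smaller disc $B_\tau$, the limit agrees with a half-plane, possibly one whose boundary misses the disc. The radii $\tau s_j$ have the required properties for all but countably many small $\tau$.
\end{proof}

\begin{lemma}[Comparison with a chord]\label{lem:chord}
There are $\epsi_0,C>0$, depending only on $\bC$, with the following property. Let $E$ be $\Lambda$-optimal with $\delta>0$, and let $\fl(x,s)\le\epsi_0$. Then there are a disc $B=B_R(x)$ with $s/32\le R\le s$ and a half-plane $H$ such that:
\begin{enumerate}
\item $\partial H$ meets $B_{R/2}(x)$ or misses $B_{2R}(x)$;
\item $E$ and $H$ have the same trace on $\partial B$;
\item $\int_{\partial B}|\sigma|^2/a\le C\cE(x,s)$.
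\end{enumerate}
Moreover, let $\nu$ be the outer normal of $B$, let $a_H$ be the coefficient of $H$, and set
$$m=\max_{w\in H^1(B;\Rz^2)}\Big(2\int_{\partial B}\sigma\nu\cdot w-\int_Ba_H|e(w)|^2\Big).$$
Then
\begin{equation}\label{eq:chord}
\int_B\frac{|\sigma|^2}a+P(E;B)-P(H;B)\le m+C\Lambda s^2,\qquad m\le Cs\,\cE(x,s).
\end{equation}
\end{lemma}

\begin{proof}
Rescale to $x=0$ and $s=1$. It suffices to find $R$ and $H$ along a subsequence of any sequence with $\fl\to0$. Such a subsequence converges in $B_1$ to a half-plane $H'$, with convergence of perimeters. Let $N(R)$ be the number of jumps of $\chi_E$ on $\partial B_R$, which is even for a.e.\ $R$. By the coarea formula, its integral over an interval of radii is at most the perimeter of $E$ in the corresponding annulus.

Suppose that $\dist(0,\partial H')\le1/8$. Then $P(H';B_1\setminus B_{1/2})<1.1$, so eventually $N\le2$ on a set of radii in $(1/2,1)$ of measure at least $1/5$. For most of these radii, the trace of $E$ is an arc close to that of $H'$, and we let $H$ be the half-plane cutting out this arc.

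Otherwise, $N=0$ for most $R\in(1/32,1/16)$, and we take $H$ with $\partial H$ far away. In both cases, Chebyshev's inequality gives (3) after discarding radii of total measure $1/100$. For a.e.\ $R$, we also have $P(E;\partial B_R)=0$, and $\sigma\nu$ is the normal trace of $\sigma$.

Inside $B$, replace $E$ by $H$ and $\sigma$ by the optimal stress with the same traction. By duality, the energy of the new stress in $B$ is $m$. This proves the first inequality in \eqref{eq:chord}.

By (1) and Korn's inequality, every $w$ admits an infinitesimal rigid motion $\omega$ such that
\begin{equation}\label{eq:korn}
\|w-\omega\|^2_{H^1(B\cap H)}+\delta\|w-\omega\|^2_{H^1(B)}\le C\int_Ba_H|e(w)|^2 .
\end{equation}
Here $\omega$ is fitted to $w$ on $B\cap H$, or on $B$ if $B\cap H=\emptyset$. Since $\int_{\partial B}\sigma\nu\cdot\omega=0$ and $a=a_H$ on $\partial B$, the trace inequality and (3) give the bound on $m$.
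\end{proof}

\begin{lemma}[Decay, uniformly in $\delta$]\label{lem:unif}
There are $\epsi_*,C>0$, depending only on $\bC$, with the following property. Let $E$ be $\Lambda$-optimal, and assume
$$0<\delta\le\epsi_*,\qquad\fl(x,s)\le\epsi_0,\qquad\cE(x,s)+\Lambda s\le\epsi_* .$$
Then, for all $s'\le s/32$ and all $F$ with $E\triangle F\Subset B_{s'}(x)$,
\begin{gather*}
\cE(x,s')\le C(s'/s)^{1/2},\\
P(E;B_{s'}(x))\le P(F;B_{s'}(x))+Cs'(s'/s)^{1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
We show that there are $\tau\le1/128$ and $\epsi_1>0$ such that the conditions $\fl(x,s)\le\epsi_0$ and $\delta+\cE(x,s)+\Lambda s\le\epsi_1$ imply
\begin{equation}\label{eq:impr}
\fl(x,\tau s)\le\epsi_0,\qquad\cE(x,\tau s)\le\tau^{1/2}\cE(x,s)+\Lambda s/\epsi_1 .
\end{equation}
For small $\epsi_*$, this can be iterated and gives the bound on $\cE$. The perimeter bound then follows from \eqref{eq:chord} at the scales $\tau^is$, since $H$ minimizes the perimeter in $B$ for its trace.

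Consider counterexamples to \eqref{eq:impr} with $\epsi_1=1/j$. Apply Lemma \ref{lem:chord} and rescale its disc to the unit disc $B$. Along a subsequence, $H_j\to H$ in $B$. By \eqref{eq:chord}, $P(E_j;B)\le P(H_j;B)+o(1)$. The traces agree, and a half-plane is the only perimeter minimizer in $B$ with its trace. Hence
\begin{equation}\label{eq:strict}
E_j\to H\ \text{in }L^1(B),\qquad P(E_j;B)\to P(H;B).
\end{equation}
The first inequality in \eqref{eq:impr} thus holds for large $j$, so the second one fails. This implies $\Lambda_js_j/\cE(x_j,s_j)\to0$. After dividing all elastic energies by $s_j\cE(x_j,s_j)$, we have
\begin{equation}\label{eq:up}
\int_B\frac{|\sigma_j|^2}{a_j}\le m_j+o(1).
\end{equation}
By Lemma \ref{lem:chord}(3), we may assume that $a_j^{-1/2}\sigma_j\nu\rightharpoonup p$ in $L^2(\partial B)$, with $\|p\|_{L^2}\le C$.

{\it The limiting problem.} Consider pairs $w=(w^+,w^-)$ of $H^1$ displacements on $B\cap H$ and on $B$, respectively, with $w^-=0$ on $B\cap H$. Put
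\begin{align*}
N(w)&=\int_{B\cap H}|e(w^+)|^2+\int_{B\setminus H}|e(w^-)|^2,\\
L(w)&=\int_{\partial B\cap H}p\cdot w^++\int_{\partial B\setminus H}p\cdot w^- .
\end{align*}
Since the tractions $\sigma_j\nu$ are balanced, $L$ vanishes on the kernel of $N$. Hence $2L-N$ attains a maximum $m\le C$, at some $\bar w$.

Both $\bar w^\pm$ solve the homogeneous Lam\'e system in their respective regions. On $B\cap\partial H$, the field $\bar w^+$ is traction free and $\bar w^-$ vanishes. Interior and flat-boundary regularity give
\begin{equation}\label{eq:bd}
|e(\bar w^\pm)|\le C\quad\text{in }B_{1/4}.
\end{equation}

Let $w_j$ attain $m_j$, normalized so that $\omega=0$ in \eqref{eq:korn}. Extend $w_j|_{B\cap H_j}$ to $B$ with a uniform $H^1$ bound. Along a subsequence, these extensions and the functions $\sqrt{\delta_j}\,w_j$ converge weakly to an admissible pair $w$. Compactness of traces and lower semicontinuity yield
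\begin{equation}\label{eq:m}
\limsup_jm_j\le2L(w)-N(w)\le m .
\end{equation}

{\it Test displacements that do not strain the islands.} Let $z=(z^+,z^-)$ be smooth on $\Rz^2$, with $z^-=0$ on a half-plane $H'$ whose interior contains $\ove H$. Such pairs are dense among admissible pairs. By \eqref{eq:strict}, the area and the perimeter of $E_j$ in the convex set $O=B\setminus\ove{H''}$ tend to zero, where $H''$ is a half-plane strictly between $H$ and $H'$.

For $i=1,2$, let $I^i_j$ be the set of $\lambda$ for which the line $\{y_i=\lambda\}$ meets $E_j\cap O$ in positive length. On such a line, either $\chi_{E_j}$ jumps in $O$ or the whole section of $O$ lies in $E_j$. Therefore $|I_j^i|\to0$. Define
$$\Pi_j(y)=\Big(\int_0^{y_1}(1-\chi_{I^1_j}),\ \int_0^{y_2}(1-\chi_{I^2_j})\Big),\qquad z_j=z^++\delta_j^{-1/2}\,z^-\circ\Pi_j .$$
Then $z^-\circ\Pi_j\to z^-$ uniformly and in $H^1(B)$. For large $j$, its gradient vanishes a.e.\ on $E_j\cap B$: indeed, $\nabla\Pi_j=0$ a.e.\ on $E_j\cap O$, and $z^-\circ\Pi_j=0$ on $B\setminus O$. Consequently,
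$$\sqrt{a_j}\,e(z_j)\to\chi_H\,e(z^+)+e(z^-)\ \text{in }L^2(B),\qquad\int_{\partial B}\sigma_j\nu\cdot z_j\to L(z).$$

{\it Strong convergence.} Expand the square and integrate the mixed term by parts. With \eqref{eq:up} and \eqref{eq:m}, this gives
$$\limsup_j\int_B\frac{|\sigma_j-a_j\bC e(z_j)|^2}{a_j}\le m-2L(z)+N(z)=N(z-\bar w).$$
Letting $z\to\bar w$, we find that $a_j^{-1/2}\sigma_j$ converges strongly in $L^2(B)$. Its limit is $\bC e(\bar w^+)$ in $H$ and $\bC e(\bar w^-)$ outside. The disc $B_{\tau s_j}(x_j)$ rescales into $B_{32\tau}$, so \eqref{eq:bd} gives
$$\limsup_j\frac{\cE(x_j,\tau s_j)}{\cE(x_j,s_j)}\le C_1\tau ,$$
with $C_1$ depending only on $\bC$. Choosing $\tau$ from the outset with $C_1\tau<\tau^{1/2}$, we reach a contradiction.
\end{proof}

The value of $\Lambda$ in Proposition \ref{prop:ex} depends on $\delta$. Lemma \ref{lem:unif} allows us to remove this dependence.

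\begin{lemma}[Uniform penalization]\label{lem:pen}
There is $\Lambda$ such that every solution of \eqref{eq:0} with $\gamma=r=0$ and $0<\delta\le1/\Lambda$ is $\Lambda$-optimal.
\end{lemma}

\begin{proof}
Otherwise there are $n$-optimal sets $E_n$ with $\delta_n\le1/n$ and $|E_n|\ne v_0$. Let $E$ be their limit from Lemma \ref{lem:conv}, and put $s_n=\epsi_*/(2n)$.

{\it A flat point at scale $s_n$.} Choose $x\in\Omega\cap\partial^*E$ at which $\cE(x,s)\to0$; this holds $\cH^1$-a.e. Define
$$\mu_n=|\nu_{E_n}-\nu_E(x)|\,|{\rm D}\chi_{E_n}|+a_n^{-1}|\sigma_n|^2\,{\rm d}y .$$
By Lemma \ref{lem:conv} and Reshetnyak's continuity theorem, there are radii $R_n\to0$ such that
$$s_n/R_n\to0,\qquad\mu_n(B_{2R_n}(x))=o(R_n),\qquad P(E_n;B_{R_n}(x))\ge R_n .$$
Besicovitch's covering theorem gives $\eta_n\to0$ and $x_n\in\partial^*E_n\cap B_{R_n}(x)$ with
$$\mu_n(B_s(x_n))\le\eta_nP(E_n;B_s(x_n))\quad\text{for all }s\le R_n .$$
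In particular, $P(E_n;B_s(x_n))\le2|{\rm D}\chi_{E_n}(B_s(x_n))|$ for these $s$. As in De Giorgi's blow-up theorem \cite[Ch.~15]{Maggi}, this implies $P(E_n;B_s(x_n))\le Cs$ and lower density bounds for both phases. The sets $\hat E_n=(E_n-x_n)/s_n$ therefore converge locally, together with their perimeter measures, to a half-plane $H$ with $0\in\partial H$. Moreover, $\cE_n(x_n,2s_n)\to0$.

Lemma \ref{lem:unif} now applies with radius $s_n$ at all points of $B_{s_n}(x_n)$. By Tamanini's theorem, $\hat E_n\to H$ in $C^1$ in $B_1$.

{\it First variation.} Work in the rescaled variables and divide the cost by $s_n$. The penalty then has coefficient $\epsi_*/2$. Deform $\hat E_n$ by $\Psi={\rm id}+\tau X$, where $X\in C_c^\infty(B_{1/2};\Rz^2)$ and $\int_H\Div X=1$.

The sets $\hat E_n\cap B_{1/2}$ are uniformly Lipschitz, so \eqref{eq:korn} holds for them. For the displacement $u_n$, it gives a rigid motion $\omega_n$ with
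$$\int_{B_{1/2}}a_n|\nabla(u_n-\omega_n)|^2\to0 .$$
Substitute $u\mapsto\omega_n+(u-\omega_n)\circ\Psi^{-1}$ in the maximum in \eqref{eq:J} and differentiate at $\tau=0$. The derivative of $J$ is bounded by a constant times the last integral, so it tends to zero.

The derivative of the perimeter tends to that of $H$, which is zero, and the derivative of the $\ell$-term is $O(s_n)$. Since $|E_n|\ne v_0$, the penalty is differentiable, and the modulus of its derivative tends to $\epsi_*/2$. This contradicts optimality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
By Lemma \ref{lem:pen}, the $E_n$ are eventually $\Lambda$-optimal for one $\Lambda$. Their limit $E$ from Lemma \ref{lem:conv} is $\Lambda$-optimal and has volume $v_0$, so it solves the void problem.

Given $x\in\Omega$, Lemma \ref{lem:void} provides a radius $s$ such that $E$ satisfies
$$\fl(x,s)<\epsi_0,\qquad\cE(x,s)+\Lambda s<\epsi_*,\qquad P(E;\partial B_s(x))=0 .$$
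By Lemma \ref{lem:conv}, the two inequalities also hold for $E_n$, for all large $n$ and all centers in a fixed neighborhood of $x$.

Lemma \ref{lem:unif} shows that this neighborhood contains no point of the set $\Sigma$ associated with $E_n$. It also shows that the $E_n$ are almost minimal there, with constants independent of $n$. Tamanini's theorem and a finite covering of $Q$ complete the proof.
\end{proof}

\section{Robustness of the optimal topology}

We can now combine the two limits.

\begin{theorem}[Robustness]\label{thm:main}
Let $d=2$, let $Q\subset\Omega$ be compact, and let $\epsi>0$ and $t_0\in(0,1/2)$. There is $\delta_0>0$ such that each $\delta\in(0,\delta_0]$ admits $\gamma_0>0$ with the following property. For all
$$\alpha\in[0,1],\qquad\gamma\in(0,\gamma_0],\qquad r\in[0,\gamma_0],\qquad t\in[t_0,1-t_0],$$
and every corresponding solution $\phi$ of \eqref{eq:0}, there is a solution $E$ of the void problem, with $C^1$ boundary in $\Omega$, such that
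$$\{\phi>t\}\sim_{Q,\epsi}E .$$
If the void problem has a unique solution, as it does for $\ell$ in a residual subset of $C^1(\ove\Omega)$, then $E$ is the same for all these choices of $\delta,\alpha,\gamma,r,t$, and $\phi$.
\end{theorem}

\begin{proof}
We may assume that the closed $\epsi$-neighborhood $Q'$ of $Q$ lies in $\Omega$.

By Theorem \ref{thm:soft}, there is $\delta_0$ such that every solution $E_\delta$ with $\gamma=r=0$ and $0<\delta\le\delta_0$ has two properties. Its set $\Sigma$ misses $Q'$, and $E_\delta\sim_{Q,\epsi/2}E$ for some solution $E$ of the void problem with $C^1$ boundary. Indeed, a sequence of counterexamples with $\delta\to0$ would contradict that theorem.

Fix such a $\delta$. In the same way, Theorem \ref{thm:top} with limiting radius $r=0$ gives $\gamma_0$ such that each set $\{\phi>t\}$ in the statement satisfies $\{\phi>t\}\sim_{Q',\epsi/2}E_\delta$ for some $E_\delta$. Composing the two homeomorphisms proves the first assertion. The second follows from Proposition \ref{prop:ex}.
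\end{proof}

\end{document}
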